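\documentclass[aps,preprint]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\re}{\mathop{\rm Re}}
\newcommand{\im}{\mathop{\rm Im}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\begin{document}

\title{Critical Frequencies of Dynamically Coupled Oscillators\\
-- Reentrant Synchronization via Random Time Constants --}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We ask how many critical frequencies an inhibitory network of dynamically
coupled oscillators can have when its interactions have quenched random time
constants. We treat the phase equation of weakly and globally coupled
Stuart-Landau oscillators with second-order lag interactions. The two time
constants of each connection are drawn, independently of other connections,
from a law on $[a,b]^2$. For a large network with a small spread of natural
frequencies, we show that synchronization persists in the frequency bands where
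the averaged interaction is attractive. Where it is repulsive, the mean field
is small on time average for almost every initial state. Without disorder there
is one band. We prove that $B\ge2$ bands can occur if and only if
$b/a>\cot^2(\pi/4B)$. If the two time constants are also independent of each
other, the condition is $b/a>\cot^2[\pi/(8B-4)]$, and two explicit inequalities
characterize all possible lists of critical frequencies. Thus, synchronization
can reappear below a breakdown frequency once $b/a$ exceeds $3+2\sqrt2$, and
not before.
\end{abstract}

\maketitle

Inhibition can synchronize oscillators when it acts with a lag
\cite{vreeswijk}. A compact account of this effect was given by Aonishi and
Okada \cite{AO}, who studied dynamically coupled oscillators (DCOs) whose
interactions pass through a second-order lag system (SOLS). The lag of a SOLS
rises monotonically from 0 to 180 degrees. Their network therefore has a single
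critical frequency, and they identified it with the breakdown of
synchronization near 20 Hz in the hippocampal CA1 area. At the end of their
paper, they made the time constants random and found numerically that a large
network approaches a homogeneous one. However, the interaction of that
homogeneous network is an average of SOLSs, which is in general not a SOLS.
This raises a question: does the single critical frequency survive the
disorder, and if not, how many can there be?

The averaging itself is well understood. Independent random phase shifts can be
replaced by an effective coupling function \cite{mallada,smirnov}, and random
filters have been mentioned as one source of such shifts \cite{bagnoli}. It is
also known that pure delays, whose lag is unbounded, produce repeated windows
of synchronization \cite{yeung}, and distributed delays have been analyzed in
Refs.~\cite{lee,petkoski}. Networks with two classes of inhibition can support
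more than one rhythm \cite{white,sarkar}. In the present problem, every single
connection turns from repulsive to attractive exactly once, so any further
transition is caused by the disorder. To our knowledge, the number of such
transitions has not been bounded before.

In this paper, we determine the largest number of synchronization bands exactly
for every range $[a,b]$ of the time constants, within the phase description of
Ref.~\cite{AO}. We do so both for an arbitrary joint law of the two time
constants and for independent ones. The main step is a sharp inequality for an
equilibrium problem of Stieltjes type: the equilibrium is narrowest when all the
attracting charges coalesce.

In the first half of the paper, we count the bands of the averaged interaction.
In the latter half, we apply the result to an interneuron network, and then
prove that the bands control the finite random network over infinite time.

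First, we consider the network of Ref.~\cite{AO},
\begin{gather}
\frac{dw_j}{dt}=w_j(1-|w_j|^2)+i(\Omega+\epsilon\omega_j)w_j
-\frac{\epsilon}{N}\sum_{k=1}^Nx_{jk},\nonumber\\
\Big(1+\tau^{(1)}_{jk}\frac{d}{dt}\Big)\Big(1+\tau^{(2)}_{jk}\frac{d}{dt}\Big)x_{jk}
=\frac1\theta\,\Theta(\re w_k-\cos\theta).
\end{gather}
Here $\Omega>0$ is the mean frequency, $\Theta$ is the step function, and
$0<\theta<\pi$. To first order in $\epsilon$, the phases obey \cite{AO}
\begin{equation}
\frac{d\phi_j}{dT}=\omega_j+\frac1N\sum_{k=1}^N
\im\big[K_{jk}e^{i(\phi_k-\phi_j)}\big],\qquad
K_{jk}=\frac{-1}{(1+i\Omega\tau^{(1)}_{jk})(1+i\Omega\tau^{(2)}_{jk})}.
\label{phase}
\end{equation}
We have absorbed the gain $\sin\theta/(\pi\theta)$ into the slow time $T$ and
the $\omega_j$. We take Eq.~(\ref{phase}) as our model. The pairs
$(\tau^{(1)}_{jk},\tau^{(2)}_{jk})$ are independent samples of one law on
$[a,b]^2$, where $0<a<b$, and $\av{\cdot}$ denotes the average over this law.
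The central quantity is
\begin{equation}
R(\Omega)=-\re\av{K_{jk}}
=\av{\frac{1-\Omega^2\tau^{(1)}\tau^{(2)}}
{[1+(\Omega\tau^{(1)})^2][1+(\Omega\tau^{(2)})^2]}}.
\label{R}
\end{equation}
We call the connected components of $\{\Omega>0:R(\Omega)<0\}$ the {\it bands},
and the positive zeros of $R$, listed with multiplicity, the {\it critical
frequencies}. Theorem 3 below justifies these names.

The function $R$ is real analytic, positive for $\Omega<1/b$, and negative for
$\Omega>1/a$. Hence the number of critical frequencies is finite and odd. If
there are $B$ bands, their endpoints supply at least $2B-1$ critical
frequencies, because an endpoint shared by two bands is a multiple zero. For
$B\ge2$ these are not all equal. Conversely, if $R$ has exactly $2B-1$ positive
zeros and all are simple, there are $B$ bands. We put
\begin{equation}
\Lambda=\frac{\pi}{4\arctan\sqrt{a/b}}>1 .
\end{equation}

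\medskip\noindent{\bf Theorem 1.} {\it There is a law on $[a,b]^2$ with exactly
$B$ bands if and only if $B<\Lambda$, that is,
\begin{equation}
b/a>\cot^2\frac{\pi}{4B}.
\end{equation}
In that case the law can be chosen with $B$ atoms and $\tau^{(1)}=\tau^{(2)}$.}

\medskip\noindent{\bf Theorem 2.} {\it Let $n$ be odd. Positive numbers
$\Omega_1,\dots,\Omega_n$ form the full list of critical frequencies for some
law with independent $\tau^{(1)},\tau^{(2)}\in[a,b]$ if and only if
\begin{equation}
\sum_{l=1}^n\arctan(a\Omega_l)\le\frac\pi4
\quad\text{and}\quad
\sum_{l=1}^n\arctan\frac1{b\Omega_l}\le\frac\pi4 .
\label{sumrule}
\end{equation}
Such a law can have exactly $B$ bands if and only if $2B-1<\Lambda$.}
\medskip

For $B=1$ the statements about bands are trivial, as a deterministic SOLS has
one band.

We now prove Theorem 1. We begin with the identity
\[
\frac1{(1+s\tau^{(1)})(1+s\tau^{(2)})}
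=\int_0^1\frac{dU}{\{1+s[U\tau^{(1)}+(1-U)\tau^{(2)}]\}^2}.
\]
It shows that $R$ is unchanged when both time constants are replaced by
$\tau=U\tau^{(1)}+(1-U)\tau^{(2)}\in[a,b]$, where $U$ is independent and uniform
on $[0,1]$. Thus
\begin{equation}
R(\Omega)=\av{\frac{1-\Omega^2\tau^2}{(1+\Omega^2\tau^2)^2}}=F'(i\Omega),
\qquad F(z)=\av{\frac{z}{1-z^2\tau^2}}.
\label{F}
\end{equation}
The function $F$ maps the upper half-plane into itself, because
\[
\frac{z}{1-z^2\tau^2}=\frac1{2\tau^2}
\Big(\frac1{\tau^{-1}-z}+\frac1{-\tau^{-1}-z}\Big).
\]
So the critical frequencies are the critical points of $F$ on the imaginary
axis.

We first construct a network with prescribed critical frequencies. The
construction is a symmetric form of the electrostatic description of Blaschke
products due to Semmler and Wegert \cite{SW}. Given positive numbers
$\Omega_1,\dots,\Omega_n$ with $n=2B-1$, put $v_l=\log\Omega_l$, and define on
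$y_1<\dots<y_B$ the energy
\begin{equation}
E(y)=\sum_{p=1}^B\sum_{l=1}^n\log\cosh(y_p-v_l)
-2\sum_{p>q}\log\sinh(y_p-y_q).
\end{equation}
Its Hessian is positive definite, and it diverges when two points collide.
Also, $\log\sinh(y_p-y_q)\le|y_p|+|y_q|$ and $n-2(B-1)=1$ give
$E\ge\sum_p|y_p|-{\rm const}$. Hence $E$ has a unique critical point $y$, which
depends continuously on $v$ and satisfies
\begin{equation}
\sum_l\tanh(y_p-v_l)=2\sum_{q\ne p}\coth(y_p-y_q),\qquad p=1,\dots,B.
\label{eq}
\end{equation}
We write $t_p=e^{y_p}$.

\medskip\noindent{\bf Lemma 1.} {\it There are probabilities $\pi_p>0$ such that
the law with $\tau^{(1)}=\tau^{(2)}=1/t_p$ with probability $\pi_p$ has
\begin{equation}
R_0(\Omega)=\frac{\prod_l(1-\Omega^2/\Omega_l^2)}{\prod_p(1+\Omega^2/t_p^2)^2}.
\label{R0}
\end{equation}}

\noindent{\it Proof.} The even rational function
$G(z)=\prod_l(1+z^2/\Omega_l^2)/\prod_p(1-z^2/t_p^2)^2$ vanishes at infinity. It
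has double poles at $\pm t_p$ with positive leading coefficients. The
logarithmic derivative of $(z-t_p)^2G(z)$ at $t_p$, multiplied by $t_p$, is
\[
\sum_l[1+\tanh(y_p-v_l)]-1-2\sum_{q\ne p}[1+\coth(y_p-y_q)].
\]
This is zero by Eq.~(\ref{eq}), so all residues vanish. Therefore
\[
G(z)=\sum_p\frac{\pi_pt_p^2}{2}\Big[\frac1{(z-t_p)^2}+\frac1{(z+t_p)^2}\Big]
=\sum_p\pi_p\frac{1+z^2/t_p^2}{(1-z^2/t_p^2)^2}
\]
with $\pi_p>0$, and $\sum_p\pi_p=G(0)=1$. Now put $z=i\Omega$. $\square$
\medskip

In particular, every odd list of frequencies occurs if the range of time
constants is unrestricted. We next show that no law does the same job within a
smaller range.

\medskip\noindent{\bf Lemma 2.} {\it If $\Omega_1,\dots,\Omega_n$ are among the
critical frequencies of a law on $[a,b]^2$, with multiplicities respected, then
$1/b\le t_1$ and $t_B\le1/a$.}

\medskip\noindent{\it Proof.} We use the Nehari-Schwarz lemma \cite{nehari,KR}
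in its half-plane form. Let $F$ and $F_0$ be nonconstant holomorphic self-maps
of the upper half-plane. Suppose that $F_0$ is rational with real coefficients,
and that $F'/F_0'$ is holomorphic in the half-plane. Then, throughout the
half-plane,
\begin{equation}
|F'|/\im F\le|F_0'|/\im F_0 .
\label{nehari}
\end{equation}
Take for $F$ and $F_0$ the functions (\ref{F}) of the given law and of the law in
Lemma 1. The zeros of $F_0'=G$ in the half-plane are exactly the $i\Omega_l$, so
the hypothesis holds.

Suppose that $t_1<1/b$. Then $F$ is real analytic with $F'>0$ on $[0,t_1]$, and
so is $F_0$ on $[0,t_1)$. At such a point $x$, Taylor expansion gives
\[
\frac{\nu|F'(x+i\nu)|}{\im F(x+i\nu)}=1-\frac{\nu^2}3\{F,x\}+O(\nu^4),
\qquad \{F,x\}=\frac{F'''}{F'}-\frac32\Big(\frac{F''}{F'}\Big)^2 ,
\]
and likewise for $F_0$. Thus Eq.~(\ref{nehari}) implies
$\{F,x\}\ge\{F_0,x\}$ on $[0,t_1)$.

The even function $u=(F')^{-1/2}$ satisfies $u''=-\frac12\{F,x\}u$. The
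corresponding function for $F_0$ is
$u_0=\prod_p(1-x^2/t_p^2)/\prod_l(1+x^2/\Omega_l^2)^{1/2}$, which has a simple
zero at $t_1$. The Wronskian $W=uu_0'-u'u_0$ has $W(0)=0$ and
\[
W'=\tfrac12\big(\{F,x\}-\{F_0,x\}\big)uu_0\ge0\quad\text{on }[0,t_1).
\]
But $W(t_1)=u(t_1)u_0'(t_1)<0$, a contradiction. Hence $t_1\ge1/b$.

For the other end, reweight the law of $\tau$ by $\tau^{-2}$ and replace $\tau$
by $1/\tau\in[1/b,1/a]$. By Eq.~(\ref{F}), this turns $R(\Omega)$ into
$-\Omega^{-2}R(1/\Omega)/\av{\tau^{-2}}$. The $v_l$ and the set $\{y_p\}$ change
sign, and the first part gives $1/t_B\ge a$. $\square$
\medskip

It remains to minimize the width of the equilibrium over all choices of the
critical frequencies.

\medskip\noindent{\bf Lemma 3.} {\it For $B\ge2$, the solution of
Eq.~(\ref{eq}) satisfies $y_B-y_1\ge2\log\cot(\pi/4B)$, with equality if and
only if all the $v_l$ coincide.}

\medskip\noindent{\it Proof.} Write $\bar p=B+1-p$, and call a vector $f$
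{\it odd} if $f_{\bar p}=-f_p$. Let $e_p$ be the unit vectors. Let $E_*$ be the
energy with all $v_l=0$, let $y^*$ be its critical point, and let $M$ be its
Hessian there.

{\it Step 1: the coalesced problem.} Substitute $y_p=\log\tan(\alpha_p/2)$ with
$0<\alpha_p<\pi$. Then $\cosh y_p=1/\sin\alpha_p$ and
$\sinh(y_p-y_q)=(\cos\alpha_q-\cos\alpha_p)/(\sin\alpha_p\sin\alpha_q)$, so
\[
E_*=-\sum_p\log\sin\alpha_p
-2\sum_{p>q}\log\Big(2\sin\frac{\alpha_p-\alpha_q}2\sin\frac{\alpha_p+\alpha_q}2\Big).
\]
Hence $\partial E_*/\partial\alpha_p=-\sum_\beta\cot[(\alpha_p-\beta)/2]$, where
$\beta$ runs over the points $\pm\alpha_q$ other than $\alpha_p$. This vanishes
when the $2B$ points are equally spaced on the circle. From now on we fix
$\alpha_p=(2p-1)\pi/2B$. Thus $y^*$ is odd and
$y^*_B-y^*_1=2\log\cot(\pi/4B)$. By translation, equality holds in the lemma
whenever the $v_l$ coincide.

Let $C$ be the Hessian in the variables $\alpha$. Then $M=\Delta C\Delta$ with
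$\Delta={\rm diag}(\sin\alpha_p)$. An odd displacement $g$ of the $\alpha_p$
moves the antipodal points $\alpha_q$ and $-\alpha_{\bar q}$ by the same amount
$g_q$. Since $\csc^2(x/2)+\sec^2(x/2)=4\csc^2x$, we obtain for odd $g$
\begin{equation}
(Cg)_p=2\sum_{q\ne p}\frac{g_p-g_q}{\sin^2[\pi(p-q)/B]}.
\label{circ}
\end{equation}
The right-hand side is a circulant operator. Its eigenvalue on the $r$th Fourier
mode, $0\le r<B$, is
\[
4\sum_{d=1}^{B-1}\frac{\sin^2(\pi rd/B)}{\sin^2(\pi d/B)}=4r(B-r).
\]
This classical value follows by averaging the Fej\'er kernel over the $B$th
roots of unity.

{\it Step 2: pulling on the two ends widens every gap.} We claim that there is
a strictly increasing odd vector $f$ with
\begin{equation}
Mf=c\,(e_B-e_1),\qquad c>0.
\label{pull}
\end{equation}
Define
\begin{equation}
g_p=-\int_0^1\sin^2(\pi x)\cot\frac{\pi(x+p-1)}B\,dx .
\end{equation}
This vector is odd, and it is strictly increasing because the cotangent
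decreases on $(0,\pi)$. For $0<r<B$ and $\lambda=2r/B-1$,
\[
\sum_{d=0}^{B-1}e^{-2\pi ird/B}\cot\frac{\pi(x+d)}B
=\frac{Be^{i\pi\lambda x}}{\sin\pi x}.
\]
Indeed, both sides have period $B$, have the same poles and residues, and vanish
as $\im x\to\pm\infty$. Consequently,
\[
\sum_pg_pe^{-2\pi ir(p-1)/B}
=-\frac{B(1+e^{i\pi\lambda})}{\pi(1-\lambda^2)}
=\frac{B^3}{\pi}\,\frac{e^{2\pi ir/B}-1}{4r(B-r)}.
\]
The last numerator is the Fourier transform of $e_B-e_1$, and the mode $r=0$ is
absent from both $g$ and $e_B-e_1$. Equation (\ref{circ}) therefore gives
$Cg=(B^3/\pi)(e_B-e_1)$.

Put $f_p=g_p/\sin\alpha_p$. As $\sin\alpha_1=\sin\alpha_B$, Eq.~(\ref{pull})
holds. For $p\ge\bar p$, the numerator $g_p$ is nonnegative and increasing, and
the denominator is decreasing. So the odd vector $f$ is strictly increasing.

{\it Step 3: symmetrization.} Let $y$ solve Eq.~(\ref{eq}), and put
$\tilde y_p=(y_p-y_{\bar p})/2$, which is odd and increasing. Multiplying
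Eq.~(\ref{eq}) by $f_p$ and summing gives
\begin{equation}
\sum_{p>\bar p}f_p\sum_l\big[\tanh(y_p-v_l)-\tanh(y_{\bar p}-v_l)\big]
=2\sum_{p>q}(f_p-f_q)\coth(y_p-y_q).
\label{virial}
\end{equation}
The bracket on the left equals
\[
\frac{2\sinh2\tilde y_p}{\cosh2\tilde y_p+\cosh(y_p+y_{\bar p}-2v_l)}
\le2\tanh\tilde y_p .
\]
For $p=B$ the inequality is strict unless $v_l=(y_1+y_B)/2$. On the right of
Eq.~(\ref{virial}), the pairs $(p,q)$ and $(\bar q,\bar p)$ have the same
positive weight, and the mean of their arguments is $\tilde y_p-\tilde y_q$.
Since $\coth$ is convex on $(0,\infty)$, replacing $y$ by $\tilde y$ does not
increase the right-hand side. Hence $\Psi(\tilde y)\ge0$, where
\[
\Psi(Y)=2n\sum_{p>\bar p}f_p\tanh Y_p-2\sum_{p>q}(f_p-f_q)\coth(Y_p-Y_q).
\]
Moreover, $\Psi(\tilde y)>0$ unless all the $v_l$ coincide.

On the convex set of increasing odd vectors, $\Psi$ is concave and equals
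$f\cdot\nabla E_*$. Thus $\Psi(y^*)=0$, and the tangent plane at $y^*$ gives
\[
0\le\Psi(\tilde y)\le(Mf)\cdot(\tilde y-y^*)
=c\,\big[(y_B-y_1)-(y_B^*-y_1^*)\big].
\]
This proves the inequality and its case of equality. $\square$
\medskip

Theorem 1 now follows. If a law has $B\ge2$ bands, choose $2B-1$ critical
frequencies that are not all equal. Lemmas 2 and 3 give
\[
\log(b/a)\ge y_B-y_1>2\log\cot(\pi/4B).
\]
Conversely, let $b/a>\cot^2(\pi/4B)$. Choose distinct $v_l$ so close together
that $y_B-y_1<\log(b/a)$, and translate them so that every $1/t_p$ lies in
$[a,b]$. By Eq.~(\ref{R0}), the law of Lemma 1 has exactly $B$ bands. $\square$

Theorem 1 also answers a question about mixtures. By Eq.~(\ref{F}),
\begin{equation}
\int_0^\Omega R(\Omega')\,d\Omega'
=\av{\frac1{2\tau}\,{\rm sech}(\log\Omega+\log\tau)}.
\label{sech}
\end{equation}
Up to a constant factor, this is an arbitrary location mixture of hyperbolic
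secant densities in $\log\Omega$. Each mode is the lower endpoint of a band, and
the converse holds when the zeros of $R$ are simple. Hence {\it the maximum
number of modes of $\int{\rm sech}(v-x)\,d\mu(x)$, over probability measures
$\mu$ on $[-A,A]$, is the largest integer below $\pi/(4\arctan e^{-A})$.} For
Gaussian mixtures, the corresponding number was shown to be of order $A^2$ in
Refs.~\cite{dytso,KK,PW}.

Next, we prove Theorem 2. The method is that of the Markov moment problem
\cite{KN}, and related rational functions appear in the design of 90-degree
phase-difference networks \cite{darlington}. By independence,
$R(\Omega)=\re[S_1(i\Omega)S_2(i\Omega)]$, where
$S_1(s)=\langle(1+s\tau^{(1)})^{-1}\rangle$ and $S_2$ is defined likewise.

For a finitely supported law, the zeros and poles of such a function interlace:
\begin{equation}
S(s)=\frac{\prod_{r\ \rm even}(1+s\tau_r)}{\prod_{r\ \rm odd}(1+s\tau_r)},
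\qquad a\le\tau_1<\tau_2<\cdots\le b,
\label{interlace}
\end{equation}
with an odd number of $\tau_r$. Conversely, partial fractions show that every
such function comes from a law on the $\tau_r$ with odd $r$. Taking logarithms,
we find, off the negative real axis,
\begin{equation}
-\log S(s)=\int_0^\infty\frac{s\,\xi(\tau)}{1+s\tau}\,d\tau ,
\label{exp}
\end{equation}
where $\xi$ is the indicator of $(0,\tau_1)\cup(\tau_2,\tau_3)\cup\cdots$.
Passing to weak-$*$ limits extends Eq.~(\ref{exp}) to every law on $[a,b]$, with
$0\le\xi\le1$, $\xi=1$ on $(0,a)$, and $\xi=0$ on $(b,\infty)$.

The total lag $\varphi=-\arg[S_1(i\Omega)S_2(i\Omega)]$ therefore lies in
$(0,\pi)$ and satisfies
\[
\varphi-\frac\pi2=\Omega\int_0^\infty\frac{h(\tau)\,d\tau}{1+\Omega^2\tau^2},
\qquad h=\xi_1+\xi_2-1 .
\]
Here $|h|\le1$, with $h=1$ on $(0,a)$ and $h=-1$ on $(b,\infty)$. Since
$R=|S_1S_2|\cos\varphi$, the critical frequencies are the zeros of this
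integral, with the same multiplicities. By partial fractions in $\tau^2$, if
$\Omega_1,\dots,\Omega_n$ are the critical frequencies, then
\begin{equation}
\int_0^\infty\frac{h(\tau)P(\tau^2)}{\prod_l(1+\Omega_l^2\tau^2)}\,d\tau=0
\quad\text{for all polynomials $P$ of degree less than $n$.}
\label{orth}
\end{equation}

Given any positive $\Omega_1,\dots,\Omega_n$ with $n$ odd, we define
$\tau_1<\dots<\tau_n$ by
\begin{equation}
\sum_l\arctan(\Omega_l\tau_r)=(2r-1)\pi/4 .
\label{knots}
\end{equation}
The inequalities (\ref{sumrule}) say precisely that $a\le\tau_1$ and
$\tau_n\le b$. Let $S_0$ be the function (\ref{interlace}) built from these
points. Then $S_0(i\Omega)=Q(i\Omega)/\prod_{r\ \rm odd}(1+\Omega^2\tau_r^2)$,
where $Q(s)=\prod_r[1+(-1)^rs\tau_r]$. We claim that
\begin{equation}
Q(s)=\frac{1+i}2\prod_l\Big(1+\frac{is}{\Omega_l}\Big)
+\frac{1-i}2\prod_l\Big(1-\frac{is}{\Omega_l}\Big).
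\label{Q}
\end{equation}
For real $s$, the right-hand side is a positive multiple of
$\cos[\pi/4+\sum_l\arctan(s/\Omega_l)]$. Equation (\ref{knots}) gives
$\sum_l\arctan[1/(\tau_r\Omega_l)]=(n-r)\pi/2+\pi/4$, so this cosine vanishes at
the $n$ points $s=(-1)^{r+1}/\tau_r$. Both sides of Eq.~(\ref{Q}) have degree at
most $n$ and equal 1 at $s=0$, and the claim follows. Squaring Eq.~(\ref{Q}) at
$s=i\Omega$ yields
\[
\re\big[S_0(i\Omega)^2\big]
=\frac{\prod_l(1-\Omega^2/\Omega_l^2)}{\prod_{r\ \rm odd}(1+\Omega^2\tau_r^2)^2}.
\]
Thus $S_1=S_2=S_0$ has exactly the prescribed critical frequencies, and
Eq.~(\ref{sumrule}) is sufficient.

For necessity, let $h_0$ be the function $h$ of this particular network. It
equals $(-1)^r$ on $(\tau_r,\tau_{r+1})$, where $\tau_0=0$ and
$\tau_{n+1}=\infty$. For any network with independent time constants in $[a,b]$
and the same critical frequencies, $h-h_0$ satisfies Eq.~(\ref{orth}). Also,
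$(-1)^{r+1}(h-h_0)\ge0$ on $(\tau_r,\tau_{r+1})$.

Suppose that $a>\tau_1$. Then $h-h_0$ vanishes on $(0,\tau_1)$ and equals 2 just
above $\tau_1$. The choice $P=\prod_{r\ge2}(\tau_r^2-\tau^2)$ makes the
integrand nonnegative, and positive on an interval. This is impossible. If
$b<\tau_n$, then $h-h_0$ vanishes on $(\tau_n,\infty)$ and equals $-2$ just
below $\tau_n$. The choice $P=\prod_{r<n}(\tau_r^2-\tau^2)$ then gives a
negative integral, which is also impossible. This proves Eq.~(\ref{sumrule}).

To count the bands, note that the addition formula for the tangent gives
\[
\arctan(a\Omega)+\arctan\frac1{b\Omega}
=\arctan\frac{a\Omega+1/(b\Omega)}{1-a/b}\ge2\arctan\sqrt{a/b},
\]
with equality only at $\Omega=1/\sqrt{ab}$. If there are $B\ge2$ bands, the
$\Omega_l$ are not all equal. Adding the two inequalities (\ref{sumrule}) then
gives $2B-1\le n<\Lambda$. Conversely, if $n=2B-1<\Lambda$, any $n$ distinct
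frequencies close enough to $1/\sqrt{ab}$ satisfy Eq.~(\ref{sumrule}).
$\square$

Next, we apply these results to a network of interneurons. The ratios $b/a$ that
must be exceeded are as follows.
\begin{center}
\begin{tabular}{l|cccc}
number of bands $B$ & 2 & 3 & 4 & $B\gg1$\\ \hline
arbitrary joint law & \ 5.83\ & \ 13.93\ & \ 25.27\ & $\sim(4B/\pi)^2$\\
independent time constants\ \ & 13.93 & 39.86 & 78.77 & $\sim(8B/\pi)^2$
\end{tabular}
\end{center}
The single critical frequency of Ref.~\cite{AO} thus survives every disorder
with $b/a<3+2\sqrt2$, since Lemmas 2 and 3 then exclude three zeros of $R$. For
a wide range, the maximal number of bands grows like $(\pi/4)\sqrt{b/a}$, and
independence halves it. These are extremal counts, and the additional bands of
our constructions near the thresholds are narrow and weak.

Reentrance requires disorder in both stages of the SOLS. If $\tau^{(1)}$ is
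fixed, $R$ has the sign of
\[
\av{\frac{1-\Omega^2\tau^{(1)}\tau^{(2)}}{1+(\Omega\tau^{(2)})^2}},
\]
which is strictly decreasing in $\Omega$. There is then one band, however widely
$\tau^{(2)}$ is distributed.

As an example, let both time constants be 3 ms at a fraction $1/17$ of the
connections, and 48 ms at the others. With $e^v=\Omega\times12$ ms,
Eq.~(\ref{sech}) is proportional to $\cosh v/[\cosh^2v+(15/8)^2]$. The critical
frequencies are therefore given by $v=0$ and $\cosh v=15/8$. The bands are
\[
3.8\ {\rm Hz}<\Omega/2\pi<13.3\ {\rm Hz}
\qquad\text{and}\qquad \Omega/2\pi>45.9\ {\rm Hz}.
\]
The lower band is not weak: $R\simeq-0.057$ at 6.6 Hz, whereas no law gives a
value below $-1/8$. These parameters are an illustration and are not fitted to
data. They show that, in this model, a breakdown of synchronization with
decreasing frequency can be followed by its return in the $\theta$ range.

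Finally, we show that the sign of $R$ controls a finite network with a fixed
realization of the disorder. Let $m=N^{-1}\sum_je^{i\phi_j}$ be the mean field,
and let $\|x\|^2=N^{-1}\sum_j|x_j|^2$. Put
\[
K=\av{K_{jk}},\qquad D_{jk}=\frac{K_{jk}-K}N,\qquad
\eta=\max\Big(\|D\|_{\rm op},\ \max_j\Big|\sum_kD_{jk}\Big|\Big).
\]
The variables $K_{jk}-K$ are independent, centered, and bounded by 2.
Hoeffding's inequality bounds the row sums of $D$, and the operator norm of an
$N\times N$ matrix of such variables is $O(\sqrt N)$ with probability tending to
one \cite{vershynin}. Hence $\eta=O(\sqrt{\log N/N})$ with probability tending to
one.

\medskip\noindent{\bf Theorem 3.} {\it Fix $\Omega$, and consider
Eq.~(\ref{phase}) with $R=R(\Omega)$.

(i) If $R>0$, then for arbitrary $\omega_j$ and almost every initial state,
\[
\limsup_{T\to\infty}\frac1T\int_0^T|m|^2\,dT'\le\frac{\eta+1/N}R .
\]

(ii) If $R<0$, let $0<\delta\le R^4/1200$. Suppose that $\eta\le\delta$,
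$\|\omega\|\le\delta$, and $\|\phi(0)-\phi_0\|\le\delta$ for some common phase
$\phi_0$. Then $|m(T)|\ge1-2\delta$ for all $T\ge0$.}

\medskip\noindent{\it Proof.} (i) We use phase-space volume, in the spirit of
the Lyapunov function of Watanabe and Strogatz \cite{WS}. The divergence of the
vector field (\ref{phase}) is
\[
-\frac1N\sum_{j\ne k}\re\big[K_{jk}e^{i(\phi_k-\phi_j)}\big]
\ge NR|m|^2-N\eta-1 .
\]
The time-$T$ map is a diffeomorphism of the torus, so its Jacobian $J_T$ has
mean 1 over the initial state. By Markov's inequality and the Borel-Cantelli
lemma, almost every initial state has $J_T\le T^2$ for all large integers $T$.
Now $\log J_T$ is the time integral of the divergence, which is bounded. Hence
$\limsup T^{-1}\log J_T\le0$, and (i) follows.

(ii) Put $\kappa=\re K=-R\in(0,1]$ and $\rho=\kappa^2/20$. Let the common phase
evolve by $\dot\phi_0=\im(Kme^{-i\phi_0})$. Define
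$\vartheta_j=\phi_j-\phi_0$, $\tilde m=me^{-i\phi_0}$, and
$d=\|e^{i\vartheta}-1\|$, so that $|\tilde m-1|\le d$. Then
\[
\dot\vartheta_j=\im\big[K\tilde m(e^{-i\vartheta_j}-1)\big]+\zeta_j,\qquad
\zeta_j=\omega_j+\im\Big[e^{-i\vartheta_j}\sum_kD_{jk}e^{i\vartheta_k}\Big].
\]
We have $\|\zeta\|\le2\delta$ and $|\zeta_j|\le|\omega_j|+\eta+2d$. Since
$|K|\le1$, the first term in $\dot\vartheta_j$ differs from $-\kappa\vartheta_j$
by at most $\vartheta_j^2/2+d|\vartheta_j|$. As long as $d\le\rho$, it follows
that
\begin{equation}
\vartheta_j\dot\vartheta_j\le-\frac\kappa2\vartheta_j^2+|\vartheta_j||\zeta_j|
\qquad\text{whenever }|\vartheta_j|\le\kappa/2 .
\label{contract}
\end{equation}

Call $j$ {\it regular} if $|\omega_j|\le\rho$ and $|\vartheta_j(0)|\le\rho$. The
remaining oscillators form a fraction at most $2\delta^2/\rho^2$. While
$d\le\rho$, a regular oscillator has $|\zeta_j|\le4\rho<\kappa^2/4$. By
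Eq.~(\ref{contract}), it cannot reach $|\vartheta_j|=\kappa/2$. Summing
Eq.~(\ref{contract}) over regular $j$, we find that
$X^2=N^{-1}\sum_{j\ \rm regular}\vartheta_j^2$ obeys
$\frac12\,d(X^2)/dT\le-\kappa X^2/2+2\delta X$. As $X(0)\le\delta$, we get
$X\le4\delta/\kappa$. Therefore
\[
d^2\le\frac{16\delta^2}{\kappa^2}+\frac{8\delta^2}{\rho^2}
\le\frac{3216\,\delta^2}{\kappa^4}<\rho^2 .
\]
Since $d(0)\le\delta<\rho$, continuity shows that this bound holds for all time.
Hence $|m|\ge\re\tilde m=1-d^2/2\ge1-2\delta$. $\square$
\medskip

Part (ii) concerns states that start near synchrony, and neither part applies
at a critical frequency itself. With these qualifications, the self-averaging
observed in Ref.~\cite{AO} carries the sign of $R$ over to the finite network for
all time. As $\Omega$ is varied, a large network with nearly equal natural
frequencies therefore gains and loses synchronization once for each bounded
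band, and Theorems 1 and 2 give the exact limits on the number of such bands.

\begin{thebibliography}{99}
\bibitem{vreeswijk} C. van Vreeswijk, L. F. Abbott, and G. B. Ermentrout,
J. Comput. Neurosci. {\bf 1}, 313 (1994).
\bibitem{AO} T. Aonishi and M. Okada, arXiv:cond-mat/0207506.
\bibitem{mallada} E. Mallada and A. Tang, arXiv:1303.7248.
\bibitem{smirnov} L. A. Smirnov and A. Pikovsky, arXiv:2307.12563.
\bibitem{bagnoli} A. Pikovsky and F. Bagnoli, New J. Phys. {\bf 26}, 023054
(2024).
\bibitem{yeung} M. K. S. Yeung and S. H. Strogatz, Phys. Rev. Lett. {\bf 82},
648 (1999).
\bibitem{lee} W. S. Lee, E. Ott, and T. M. Antonsen, Phys. Rev. Lett. {\bf 103},
044101 (2009).
\bibitem{petkoski} S. Petkoski {\it et al.}, arXiv:1606.08613.
\bibitem{white} J. A. White, M. I. Banks, R. A. Pearce, and N. J. Kopell,
Proc. Natl. Acad. Sci. USA {\bf 97}, 8128 (2000).
\bibitem{sarkar} A. Dey Sarkar and B. Ermentrout, arXiv:2510.20848.
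\bibitem{SW} G. Semmler and E. Wegert, arXiv:1703.01126.
\bibitem{nehari} Z. Nehari, Duke Math. J. {\bf 14}, 1035 (1947);
M. Heins, Nagoya Math. J. {\bf 21}, 1 (1962).
\bibitem{KR} D. Kraus and O. Roth, arXiv:1303.6769, Theorem 2.2 and
Remark 2.6(a). The statement there is for finite Blaschke products in the disk,
and is transferred by the Cayley map.
\bibitem{dytso} A. Dytso, S. Yagli, H. V. Poor, and S. Shamai,
IEEE Trans. Inf. Theory {\bf 66}, 2006 (2020).
\bibitem{KK} N. Kashyap and M. Krishnapur, arXiv:2005.01580.
\bibitem{PW} Y. Polyanskiy and Y. Wu, arXiv:2008.08244.
\bibitem{KN} M. G. Krein and A. A. Nudelman, {\it The Markov Moment Problem and
Extremal Problems} (American Mathematical Society, Providence, 1977).
\bibitem{darlington} S. Darlington, Bell Syst. Tech. J. {\bf 29}, 94 (1950).
\bibitem{vershynin} R. Vershynin, {\it High-Dimensional Probability}
(Cambridge University Press, Cambridge, 2018), Theorem 4.4.5.
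\bibitem{WS} S. Watanabe and S. H. Strogatz, Physica D {\bf 74}, 197 (1994).
\end{thebibliography}

\end{document}
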